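# Sharp Bounds on Connected Cuts and Leaf Degrees via Local Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A connected cut of a graph consists of the edges that leave a connected set of vertices. The leaf degree of a subtree is the sum of the degrees, in the graph, of its leaves. [Schieber and Vahidi 2023] proved that both can be made $\Omega(m/\log\log n)$ in every connected simple graph with $n$ vertices, $m$ edges, and no path of three vertices of degree 2.

We ask precisely how many edges force a connected cut, or a leaf degree, larger than $k$, and answer both questions up to an additive $\mathcal O(k)$. Among connected simple graphs whose connected cuts have at most $k$ edges, the maximum of $m-n+1$ is $\frac k2(\log_2\log_2 k+\ln\ln\ln k+\mathcal O(1))$. For leaf degree at most $k$ it is $\frac k2(\log_2\log_2 k+\mathcal O(1))$. For graphs of degeneracy at most $a$, where $16\le a\le k$, the same formulas hold with $a$ inside the logarithms. The guaranteed cuts and subtrees are found by a deterministic polynomial time local search.

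**Keywords and phrases** extremal graph theory, max-cut, local search, approximation algorithms

## 1 Introduction

In the Connected Max Cut (CMC) problem we are given a graph $G(V,E)$, and we look for a set $S\subseteq V$ that induces a connected subgraph and has as many outgoing edges as possible. In the Max Leaf Degree (MLD) problem we look for a subtree whose leaves have the largest total degree in $G$. We denote the optimal values by $\mathsf{CMC}(G)$ and $\mathsf{MLD}(G)$. All our graphs are simple and unweighted, and $\log$ is the logarithm to base 2.

Schieber and Vahidi [9] gave an $\mathcal O(\log\log n)$-approximation algorithm for both problems. It rests on an extremal statement: after long paths of degree 2 vertices are shortened, a connected graph has only $\mathcal O(\mathsf{MLD}(G)\log\log n)$ edges. They showed by a recursive example that a doubly logarithmic factor is needed. Their argument loses constant factors, and a further factor of 4 is lost in passing from leaves to cuts.

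We ask for the extremal functions themselves. *How many edges beyond a spanning tree can a graph have if its optimum is at most $k$, and is the answer the same for the two problems?* Let $\mu(G)=|E|-|V|+1$. We prove that for all integers $k\ge a\ge16$, over connected graphs of degeneracy at most $a$,

$$\max\{\mu(G):\mathsf{CMC}(G)\le k\}=\frac k2\big(\log\log a+\ln\ln\ln a+\mathcal O(1)\big),\tag{1}$$

$$\max\{\mu(G):\mathsf{MLD}(G)\le k\}=\frac k2\big(\log\log a+\mathcal O(1)\big).\tag{2}$$

The $\mathcal O(1)$ terms are bounded by an absolute constant. For $a=k$ the degeneracy condition is automatic, since both optima are at least the maximum degree. Thus the two problems have the same leading constant, and a triple logarithm separates them. The triple logarithm disappears in graphs of bounded chromatic number.

The upper bounds are algorithmic. In particular, in a connected graph with $m$ edges, $n\ge16$ vertices, and no path of three vertices of degree 2, we find a connected cut of size at least

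$$\frac{2m}{\log\log n+\ln\ln\ln n+\mathcal O(1)},$$

and only the $\mathcal O(1)$ term can be improved. We also obtain a $(\frac12+o(1))\log\log a$ approximation for CMC on all graphs of degeneracy at most $a$.

The triple logarithm has an intuitive explanation. An extremal graph is built in levels, and each level is a clique with a copy of the previous level hanging from its vertices. A level roughly squares the optimum and adds $\frac12$ to the ratio $\rho$ between $\mu$ and the optimum. Enlarging the clique by a factor $1+\varepsilon$ adds another $\varepsilon/2$. It multiplies the best leaf degree by about $1+\varepsilon$ per copy, which is too costly. However, it multiplies the best cut by only about $1+\varepsilon^2/4$ per copy, because an edge between two removed vertices is not cut. Taking $\varepsilon=1/\rho$ gains $1/(4\rho)$ per level, and these gains form a harmonic series. Most of the paper is devoted to proving that no other graph does better.

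### 1.1 Motivation and Prior Art

Sharp guarantees are known for both ancestors of our problems. Edwards [4] proved that a connected graph has a cut with at least $m/2+(n-1)/4$ edges. A connected graph of minimum degree at least 3 has a spanning tree with at least $n/4+2$ leaves (see Kleitman and West [8]). Ding, Johnson, and Seymour [1] proved that $n+\binom t2$ edges in a connected graph force a spanning tree with more than $t$ leaves when $n\ne t+2$, and that this is best possible. Equation (2) answers their question, up to $\mathcal O(k)$, when every leaf is counted with its degree.

Hajiaghayi et al. [6] gave an $\mathcal O(\log n)$ approximation for CMC by finding subtrees of large leaf degree. They also used random vertex sampling to get a constant ratio in graphs of connectivity $\Omega(\log n)$. Gandhi et al. [5] obtained the ratio $\mathcal O(\log n)$ with weights, and Duarte et al. [2] studied the parameterized complexity. To our knowledge, the bound of [9] is the best previous extremal bound, and the leading constants in (1) and (2) were not known.

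We take three ideas from [9]. The first is to make a vertex a leaf only when the gain pays for the edges that are given up. The second is that the absence of parallel edges forces the scale to square from one level to the next. The third is the recursive shape of the tight example. Our search is guided by a potential that differs from the objective, as in the non-oblivious local search of Khanna et al. [7]. We also use the classical way of connecting a dominating set [3]. The new ingredients are a potential under which the local steps lose nothing, and a sampling rule, derived from this potential, that captures the second order term.

Section 2 sets up a rooted version of the problems. Section 3 presents the algorithm, and Section 4 analyzes it. Section 5 constructs the extremal graphs, and Section 6 lists some open questions.

## 2 Preliminaries and Problem Definitions

The degree of $v$ in a graph $K$ is denoted by $d_K(v)$. A graph has *degeneracy at most $a$* if each of its subgraphs has a vertex of degree at most $a$. Its edges can then be oriented with all outdegrees at most $a$. A nonempty set $S\subseteq V(K)$ is *connected* if $K[S]$ is connected.

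Let $\mathsf{cut}_K(S)$ be the number of edges with exactly one endpoint in $S$. Let $\mathsf{ld}_K(S)$ be the sum of $d_K(v)$ over the vertices $v\notin S$ that have a neighbor in $S$. Then
$$0\le\mathsf{cut}_K(S)\le\mathsf{ld}_K(S)\le2|E(K)|.$$
If $S$ is connected, then attaching its outside neighbors to a spanning tree of $K[S]$ gives a subtree of leaf degree at least $\mathsf{ld}_K(S)$. Conversely, a subtree with at least three vertices has leaf degree at most $\mathsf{ld}_K(S)$, where $S$ is its set of internal vertices.

We treat the two problems together using a parameter $\theta$. For CMC let $\theta=1$ and $\mathsf{obj}=\mathsf{cut}$. For MLD let $\theta=0$ and $\mathsf{obj}=\mathsf{ld}$.

An *instance* $(K,r,h)$ consists of a connected graph $K$, a root $r$, and a nonnegative integer *weight* $h(v)$ for each $v\in U=V(K)\setminus\{r\}$. The weight records value that is collected if $v$ is chosen. A *solution* is a connected set $S\ni r$, and its value is
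$$\mathsf{val}(S)=\mathsf{obj}_K(S)+\sum_{v\in S\cap U}h(v).$$
Let $H=\sum_{v\in U}h(v)$. For $v\in U$, let $N(v)$ be its set of neighbors in $K-r$, and let $d(v)=|N(v)|$. The *size* of $v$ is
$$s(v)=d_K(v)-1+h(v)\le d(v)+h(v).$$
The *basic solutions* are $V(K)$, $\{r\}$, and the vertex set of one shortest path from $r$ to each $v\in U$.

▶ **Lemma 1.** *The value of $V(K)$ is $H$, and the value of $\{r\}$ is at least $d_K(r)$. A shortest path to $v$ has value at least $s(v)$, and at least $s(v)+1$ if $K$ is 2-connected.*

**Proof.** The first two claims are immediate. A shortest path is induced, so $d_K(v)-1$ edges at $v$ leave it. If $K$ is 2-connected, then an edge at $r$ leaves it as well. ◀

The following result is needed only to restate our bounds in terms of $m$ and $n$.

▶ **Lemma 2** ([6, Lemma 3]). *In a connected graph with $n\ge3$ vertices and no path of three vertices of degree 2, a spanning tree with at least $n/14$ leaves can be found in polynomial time.*

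## 3 The Local Search Algorithm

Let $G$ be a connected graph of degeneracy at most $a$, where $a\ge16$. The algorithm starts from $(G,r,0)$ for an arbitrary root $r$. Every graph that it considers is a subgraph of $G$.

### 3.1 The potential

Let $C\ge2000$ be an absolute constant, which is fixed in Section 4. Put $\Lambda(x)=\log\log(x+256)$ and $b=\Lambda(a^4)+3$. For $t\ge3$ define
$$f(t)=C+\int_3^t\left[\Big(\frac12+\frac{\theta}{2u}\Big)\min\{1,2^{b-u}\}+\frac C{u^2}\right]du .$$
For $x\ge0$ let $\varphi(x)=f(\Lambda(x))$ and $F(x)=x\varphi(x)$. We think of $F(x)$ as the number of edges that a solution of value $x$ can pay for.

▶ **Lemma 3.**

1. *$f$ is increasing and concave, and $C\le\varphi(x)\le\frac12(b+\theta\ln b)+2C$.*
2. *$f(t)/t$ is decreasing.*
3. *$F$ is increasing and convex.*

**Proof.** The integrand is positive and decreasing. Its first summand contributes at most $\frac12(b+\theta\ln b)+1$, and its second contributes at most $C/3$. This proves Part 1.

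By concavity $f(t)-tf'(t)$ is nondecreasing. At $t=3$ it is at least $2C/3-2>0$, which proves Part 2.

The function $f'$ is continuous. For $t\ne b$, each of its two summands has logarithmic derivative in $[-1,0]$, so $f''\ge-f'$. With $z=x+256$, except at one point we get
$$\frac{\varphi''(x)}{\varphi'(x)}\ge-\frac1z\left(\frac1{\ln2\,\ln z}+1+\frac1{\ln z}\right)\ge-\frac2z .$$
Hence $F''=2\varphi'+x\varphi''\ge0$. Since $F'$ is positive and continuous, Part 3 follows. ◀

Write $\varphi_v=\varphi(s(v))$. The *potential* of an instance is
$$\Phi(K,r,h)=\mu(K)+\sum_{v\in U}h(v)\varphi_v .$$
A solution $S$ *pays* for the instance if $F(\mathsf{val}(S))\ge\Phi(K,r,h)$. It is *good* if, in addition, no basic solution has a larger value. If $S$ pays, then the best among $S$ and the basic solutions is good.

### 3.2 The local steps

The first step replaces a part of the graph that hangs from a cut vertex by a weight on that vertex.

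▶ **Lemma 4** (Splitting). *Let $K$ be the union of connected graphs $K_1\ni r$ and $K_2$ that share exactly one vertex $t$ and have at least one edge each. Let $S_2$ be a good solution of $(K_2,t,h)$, of value $W_2$. Let $h'$ be the restriction of $h$ to $K_1$, except that $h'(t)=h(t)+W_2$ when $t\ne r$. Let $S_1$ be a good solution of $(K_1,r,h')$. Set $S=S_1\cup S_2$ if $t\in S_1$, and $S=S_1$ otherwise. Then $S$ pays for $(K,r,h)$.*

**Proof.** Let $W_1$ be the value of $S_1$ in its instance. Note that $\mu(K)=\mu(K_1)+\mu(K_2)$. If $t=r$, then $\mathsf{val}(S)=W_1+W_2$ and
$$\Phi(K,r,h)\le F(W_1)+F(W_2)\le F(W_1+W_2).$$

Suppose that $t\ne r$. Then $\mathsf{val}(S)\ge W_1$. The new size $s'(t)=d_{K_1}(t)-1+h(t)+W_2$ is at least $W_2$. It is also at least $s(t)$, since $W_2\ge d_{K_2}(t)$ by Lemma 1. Therefore
$$h'(t)\varphi(s'(t))\ge h(t)\varphi_t+F(W_2)\ge h(t)\varphi_t+\Phi(K_2,t,h).$$
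No other size changes, so $F(W_1)\ge\Phi(K_1,r,h')\ge\Phi(K,r,h)$. ◀

The second step lowers a weight that is so large that its vertex is worth taking in any case.

▶ **Lemma 5** (Truncation). *Suppose that $h(v)>2|E(K)|$, and obtain $h'$ by lowering $h(v)$ to $2|E(K)|$. Let $S'$ be a good solution of $(K,r,h')$. Obtain $S$ from $S'$ by adding a path from $r$ to $v$ if $v\notin S'$. Then $S$ pays for $(K,r,h)$.*

**Proof.** Let $j=h(v)-h'(v)$, and let $W'$ be the value of $S'$ under $h'$. Adding the path loses at most $2|E(K)|$ in $\mathsf{obj}$ and collects the weight of $v$. Thus in either case $\mathsf{val}(S)\ge W'+j$.

Let $s'=s(v)-j$. By Lemma 1, $W'\ge s'$. Since $\varphi$ is increasing and $F$ is convex,
$$\Phi(K,r,h)-\Phi(K,r,h')\le F(s'+j)-F(s')\le F(W'+j)-F(W').$$
The lemma follows because $\Phi(K,r,h')\le F(W')$. ◀

The third step excludes a vertex from the solution. Call $v\in U$ *improving* if
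$$\sum_{u\in N(v)}(\varphi_u-2)\ge h(v)\varphi_v.\tag{3}$$

▶ **Lemma 6** (Vertex improvement). *Let $K$ be 2-connected and let $v$ be improving. Obtain $h'$ by adding 1 to the weight of each $u\in N(v)$. Then every solution that pays for $(K-v,r,h')$ pays for $(K,r,h)$. This remains true if 2 is replaced by 1 in (3).*

**Proof.** The added weights that a solution $S$ collects correspond to distinct edges from $S$ to $v$. Hence, for either objective, its value in the original instance is at least its value in the new one.

The sizes of the remaining vertices are unchanged, and $\mu$ drops by $d_K(v)-1\le d(v)$. So the potential changes by at least $\sum_{u\in N(v)}(\varphi_u-1)-h(v)\varphi_v\ge0$. ◀

### 3.3 Sequencing the steps

An instance is *locally optimal* if $K$ is 2-connected with at least three vertices, all weights are at most $2|E(K)|$, and no vertex is improving. Algorithm 1 applies the steps until it reaches such an instance. It then calls the function Sample, which is described in Section 4.2.

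**Algorithm 1** Computing a good solution.

```
1: function Solve(K, r, h)
2:     if K has at most two vertices then S ← V(K)
3:     else if K has a cut vertex then compute S recursively by Lemma 4
4:     else if some h(v) > 2|E(K)| then compute S recursively by Lemma 5
5:     else if some v is improving then compute S recursively by Lemma 6
6:     else S ← Sample(K, r, h)
7:     return the best among S and the basic solutions
```

## 4 The Guarantee of the Algorithm

Fix a locally optimal instance, and let $e$ be the number of edges of $K-r$. In this section "edge" means an edge of $K-r$. Define
$$M=\max\Big\{H,\ 1+\max_{v\in U}s(v)\Big\},\qquad\tau=M+256,\qquad L=\log\tau,\qquad D=\log L,\qquad R=\varphi(M)=f(D).$$
By Lemma 1 the returned value is at least $M$, so each of its units pays for at least $R$ edges. Accordingly, define the *surplus* of a solution $S$ as
$$R\cdot\mathsf{val}(S)-\sum_{v\in U}h(v)\varphi_v.$$
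Our goal is to show that $V(K)$ or the sampled solution has surplus at least $e$.

We use a sufficiently large absolute constant $M_0$. It is chosen first, and $C$ is chosen afterwards. The constants implicit in Sections 4.1–4.3 depend on neither $M_0$ nor $C$.

Since no vertex is improving, every $v\in U$ satisfies
$$h(v)>\sum_{u\in N(v)}\frac{\varphi_u-2}{\varphi_v}.\tag{4}$$
All the terms of this sum are positive. A term with $s(u)\ge s(v)$ is at least $1-2/C\ge0.999$.

▶ **Lemma 7.** *We have $\mu(K)\le e\le H$, $|U|\le H$, and $\sum_{v\in U}s(v)\le3M$. Also, $s(v)\le7e$ for every $v\in U$.*

**Proof.** First, $\mu(K)=e+d_K(r)-|U|\le e$. By (4) every weight is positive, so $|U|\le H$. When (4) is summed over $v$, each edge $uv$ contributes at least $\varphi_u/\varphi_v+\varphi_v/\varphi_u-4/C\ge1$. Thus $e\le H$, and $\sum s(v)\le2e+H\le3M$.

The graph $K-r$ is connected, so $|E(K)|\le e+|U|\le2e+1\le3e$. Hence $s(v)\le d(v)+2|E(K)|\le7e$. ◀

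### 4.1 Bounding the number of edges without removing vertices

▶ **Lemma 8.** *If $M\le M_0$, or $e\le M/L^2$, or $D>b$, then $V(K)$ has surplus at least $e$.*

**Proof.** The surplus of $V(K)$ is $\sum_v h(v)(R-\varphi_v)$, a sum of nonnegative terms. There are three cases.

**Case 1.** $M\le M_0$. Since $s(v)\le M-1$,
$$R-\varphi_v\ge C\left(\frac1{\Lambda(M-1)}-\frac1{\Lambda(M)}\right)\ge1$$
when $C$ is large enough in terms of $M_0$. So the surplus is at least $H\ge e$.

**Case 2.** $M>M_0$ and $e\le M/L^2$. By Lemma 7, $s(v)+1\le M/2$ for all $v$, and thus $M=H$. The surplus is at least
$$M\big(\varphi(M)-\varphi(M/2)\big)=\Omega\big(M/(LD^2)\big),$$
which exceeds $M/L^2$.

**Case 3.** $M>M_0$, $e>M/L^2$, and $D>b$. The last inequality gives $\tau>a^{32}$, and hence $e\ge21a$.

Call $v$ *small* if $s(v)\le a^4$. A small vertex has $R-\varphi_v\ge f(b)-f(b-3)\ge\frac32$. Assign each edge that has a small endpoint to an endpoint of minimum size. By (4), the term of a small vertex in the surplus is at least $1.4$ times the number of edges assigned to it.

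Assign the remaining edges to their endpoints so that each vertex receives at most $a$ of them. Consider a vertex $v$ of size $s$ with $a^4<s\le M/2$. Lemma 3 gives $\varphi_v\le C\Lambda(s)/3$. So (4) gives $h(v)\ge d(v)/\Lambda(s)$, and thus $h(v)\ge s/(2\Lambda(s))$. Consequently,
$$h(v)(R-\varphi_v)\ge\frac{Cs}{2\Lambda(s)}\left(\frac1{\Lambda(s)}-\frac1{\Lambda(2s)}\right)=\Omega\left(\frac{Cs}{\log^4s}\right).$$
For large $C$ this is at least $2s^{1/4}\ge2a$.

By Lemma 7 at most six vertices have size greater than $M/2$. The surplus is therefore at least $1.4(e-6a)\ge e$. ◀

### 4.2 Removing a random set of vertices

In this subsection and the next we analyze the remaining case,
$$M>M_0,\qquad e>M/L^2,\qquad D\le b.$$
The constructions that make up Sample are well defined for every locally optimal instance.

Define $\alpha_v\in(0,1)$ and $y_v>0$ by
$$\tau^{\alpha_v}=s(v)+256,\qquad y_v=\log(1/\alpha_v)=D-\Lambda(s(v)).$$
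Then $d(v)\le\tau^{\alpha_v}$, and $\sum_v\tau^{\alpha_v}=\mathcal O(\tau)$ by Lemma 7. Let
$$X=\{v\in U:0.45\le\alpha_v\le0.55\},\qquad Y=\{v\in U:\alpha_v>0.6\}.$$
Thus $|X|=\mathcal O(\tau^{0.55})$ and $|Y|=\mathcal O(\tau^{0.4})$. We remove only vertices of $X$, and we first set a few of them aside to keep the solution connected.

▶ **Lemma 9.** *In polynomial time we can find $Z\subseteq X$ with the following properties, where $K_0$ is the component of $r$ in $K-Z$.*

1. *$K_0$ contains $Y$, and every vertex of $Z$ has a neighbor in $K_0$.*
2. *Only $\mathcal O(\tau^{0.95})$ edges have both endpoints in $X$ but not both in $Z$.*

**Proof.** Let $Z_0$ be the set of vertices of $X$ that have at least $\tau^{0.4}$ neighbors in $X$. For every subset of $Z_0$, some vertex of $X$ is adjacent to an $\Omega(\tau^{-0.15})$ fraction of it. So the greedy algorithm finds $P\subseteq X$ with $|P|=\mathcal O(\tau^{0.15}\log\tau)$ such that each vertex of $Z_0$ has a neighbor in $P$.

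Start with $Z=Z_0\setminus P$. Call a component of $K-Z$ *marked* if it meets $P\cup Y\cup\{r\}$. Every vertex of $Z$ is adjacent to a marked component. As long as there are two marked components, choose a path in $K$ that has the fewest vertices of $Z$ among all paths joining distinct marked components.

This path has at most two vertices of $Z$. Indeed, suppose that it has three or more, and let $z$ be the second. A marked component adjacent to $z$ differs from the component at one of the ends. The part of the path between that end and $z$, extended by one edge, has fewer vertices of $Z$, a contradiction.

Delete the vertices of the path from $Z$, and repeat. Each iteration reduces the number of marked components. At the end Property 1 holds, and $|Z_0\setminus Z|\le3|P|+2|Y|=\mathcal O(\tau^{0.4})$. The number of edges in Property 2 is at most $|X|\tau^{0.4}+|Z_0\setminus Z|\tau^{0.55}=\mathcal O(\tau^{0.95})$. ◀

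Remove each $v\in Z$ independently with probability
$$q_v=1-\varphi_v/R,$$
and let $S$ be the component of $r$ in the remaining graph. This choice makes the weight of $v$ cancel exactly in the expected surplus.

Let $I_v$ be the indicator that $v$ is removed. Define $x_v=1-I_v$ for $v\in Z$, and $x_v=1$ for $v$ in $K_0$. Since $K$ is 2-connected, every other component of $K-Z$ has two distinct neighbors $z,z'\in Z$. Fix such a pair, and let $x_v=1-I_zI_{z'}$ for the vertices $v$ of that component.

By Lemma 9, $x_v=1$ implies $v\in S$, and every removed vertex has a neighbor in $S$. Hence, for either objective,
$$\mathsf{val}(S)\ge\sum_{v\in U}h(v)x_v+\sum_{uv:\ u,v\in Z}(I_u+I_v-2\theta I_uI_v)+\sum_{uv:\ v\in Z,\ u\notin Z}(I_v-1+x_u),\tag{5}$$
where the last two sums are over edges. The right side is a quadratic polynomial in the indicators. The function Sample uses the method of conditional expectations to make it at least its expectation, and returns the resulting $S$.

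We now distribute the surplus among the edges. Put
$$\lambda=f'(D)=\frac12+\frac\theta{2D}+\frac C{D^2},\qquad\beta_v=\max\{y_v-8/D,\ 0\}.$$
The *credit* $c(uv)$ of an edge is the sum of two nonnegative shares, one for each endpoint. The share of $v$ is
$$\begin{cases}y_v(1-\theta y_v/D)&\text{if }v\in Z\text{ and }u\in Z,\\ \beta_v&\text{if }v\in Z\text{ and }u\notin Z,\\ \beta_v(\varphi_u-2)/\varphi_v&\text{if }v\notin Z.\end{cases}$$

▶ **Lemma 10.** *The solution returned by Sample has surplus at least $\lambda\sum_{uv}c(uv)$.*

**Proof.** By Parts 1 and 2 of Lemma 3, every $v\in U$ satisfies
$$R-\varphi_v\ge\lambda y_v,\qquad\varphi_v/R\ge1-y_v/D.\tag{6}$$
For $v\in Z$ we have $y_v<2$. So $q_v\le2/D$ and $Rq_v\le2f'(D-2)\le4\lambda$. It follows that
$$R\cdot\mathbb E[1-x_u]\le8\lambda/D\quad\text{for every }u\in U\setminus Z.\tag{7}$$
Note also that $y_v\ge\log(5/3)>8/D$ for $v\notin Y$. Take expectations in (5), multiply by $R$, and subtract $\sum h(v)\varphi_v$. We bound the resulting terms one by one.

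A vertex $v\in Z$ contributes $h(v)\big(R(1-q_v)-\varphi_v\big)=0$. A vertex $v\notin Z$ contributes at least $\lambda\beta_vh(v)$. For $v\in Y$ this follows from (6) and $x_v=1$, and otherwise from (6) and (7). By (4), this contribution is at least $\lambda$ times the sum of the shares of $v$.

An edge inside $Z$ contributes
$$R(q_u+q_v-2\theta q_uq_v)\ge Rq_u(1-\theta q_u)+Rq_v(1-\theta q_v)\ge\lambda c(uv),$$
where the last inequality uses (6). Finally, an edge with $v\in Z$ and $u\notin Z$ contributes at least $Rq_v-8\lambda/D\ge\lambda\beta_v$, which covers the share of $v$. ◀

### 4.3 Bounding the credits of the edges

▶ **Lemma 11.** $\lambda\sum_{uv}c(uv)\ge e+1$.

**Proof.** Let $\eta=3D/L$. Call an edge $uv$ *exceptional* if $\alpha_u+\alpha_v>1+\eta$, or if it has both endpoints in $X$ but not both in $Z$. Since there are no parallel edges,
$$\sum_{uv}\tau^{\alpha_u+\alpha_v}\le\Big(\sum_v\tau^{\alpha_v}\Big)^2=\mathcal O(\tau^2).$$
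As $\tau^{1+\eta}=\tau L^3$, there are $\mathcal O(\tau/L^3)$ exceptional edges of the first kind. Lemma 9 bounds those of the second kind. Since $e>M/L^2$, only an $\mathcal O(1/L)$ fraction of the edges are exceptional.

We claim that every other edge $uv$ has
$$c(uv)\ge2-2\theta/D-4\eta.$$
Assume that $\alpha_u\le\alpha_v$. Either both endpoints are in $Z$, or at least one is outside $X$.

**Case 1.** Both endpoints are in $Z$. Let $g(\alpha)=y-\theta y^2/D$, where $y=\log(1/\alpha)$. On $[0.45,0.55]$ we have $-4\le g'<0$ and
$$g''(\alpha)=\frac1{\alpha^2\ln2}\left(1-\frac{2\theta y}D-\frac{2\theta}{D\ln2}\right)>0 .$$
Therefore $c(uv)=g(\alpha_u)+g(\alpha_v)\ge2g\big(\frac{1+\eta}2\big)\ge2-2\theta/D-4\eta$.

**Case 2.** $y_u\ge3$. Then $u\notin Z$, and the share of $u$ alone is at least $0.999(3-8/D)\ge2$.

**Case 3.** $y_u<3$ and some endpoint is outside $X$. We first show that $\alpha_u\le0.45+\eta$. If $\alpha_u\ge0.45$, then $u\in X$ because $\alpha_u\le(1+\eta)/2$. In that case $\alpha_v>0.55$, and so $\alpha_u<0.45+\eta$.

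It follows that $\alpha_u\alpha_v\le\alpha_u(1+\eta-\alpha_u)\le0.55(0.45+\eta)$. Since $\log(1/0.2475)>2.014$, we get $y_u+y_v\ge2.01$. By (6), both $(\varphi_u-2)/\varphi_v$ and $(\varphi_v-2)/\varphi_u$ are at least $0.999-3/D$. Thus
$$c(uv)\ge(2.01-16/D)(0.999-3/D)\ge2.$$

This proves the claim. Since $L=2^D$, summing over the edges gives $\sum c(uv)\ge2e(1-\theta/D-1/D^2)$. Finally,
$$\lambda\sum_{uv}c(uv)\ge e\left(1+\frac\theta D+\frac{2C}{D^2}\right)\left(1-\frac\theta D-\frac1{D^2}\right)\ge e\left(1+\frac{C-3}{D^2}\right)\ge e+1.\qquad◀$$

### 4.4 The upper bounds

▶ **Theorem 12.** *Given a connected simple graph $G$ of degeneracy at most $a$, where $a\ge16$, and a vertex $r$, Algorithm 1 finds in deterministic polynomial time a connected set $S\ni r$ with*
$$\mu(G)\le\tfrac12\,\mathsf{obj}_G(S)\big(\log\log a+\theta\ln\ln\ln a+\mathcal O(1)\big).$$

**Proof.** We show that Solve returns a good solution, by induction on the number of edges of $K$ and then on $H$. If $K$ has at most two vertices, then $\Phi=F(H)$, and $V(K)$ pays. Lines 3–5 are covered by Lemmas 4–6.

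In a locally optimal instance, let $W\ge M$ be the returned value. By Lemmas 8, 10, and 11, one of the solutions compared in Line 7 has surplus at least $e$. Together with Lemma 7 this gives
$$F(W)\ge RW\ge e+\sum_vh(v)\varphi_v\ge\Phi(K,r,h).$$
This completes the induction. The stated bound follows from $\Phi(G,r,0)=\mu(G)$ and Part 1 of Lemma 3.

A splitting partitions the edges, and a vertex improvement deletes some. Between such steps there are at most $n$ truncations, so there are $\mathcal O(mn)$ calls. The quantity $H+2|E(K)|$ does not increase from a call to its subcalls, so all weights are at most $2m$.

It suffices to evaluate $\varphi$ and the probabilities to inverse polynomial accuracy. Indeed, Lemma 6 permits a step whenever (3) holds with 1 in place of 2, whereas the analysis requires a step only when (3) itself holds. Lemma 11 leaves one unit of room for the sampling. ◀

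▶ **Corollary 13.** *Let $G$ be a connected simple graph with $m$ edges and degeneracy at most $a$, where $a\ge16$.*

1. *If $G$ has no path of three vertices of degree 2, then in polynomial time we can find a connected cut of size at least $2m/(\log\log a+\ln\ln\ln a+\mathcal O(1))$, and a subtree of leaf degree at least $2m/(\log\log a+\mathcal O(1))$.*
2. *CMC on $G$ can be approximated in polynomial time within $\frac12(\log\log a+\ln\ln\ln a)+\mathcal O(1)$.*

**Proof.** We may assume that $n\ge3$. The internal vertices of a spanning tree with $\ell$ leaves define a connected cut of size at least $\ell$. For Part 1, take the better of the solutions given by Theorem 12 and Lemma 2, and use $m<\mu(G)+n$.

For Part 2, let $\ell^*$ be the maximum number of leaves of a spanning tree, and let $S^*$ be an optimal set. Take spanning trees of $G[S^*]$ and of the components of $G-S^*$, and join each component to $S^*$ by one edge. Each component contains a leaf of the resulting tree, so $\mathsf{CMC}(G)\le\mu(G)+\ell^*$. The algorithm of Solis-Oba [10] finds a spanning tree with at least $\ell^*/2$ leaves. Take the better of its cut and that of Theorem 12. ◀

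The triple logarithm was needed only to pay for edges between two removed vertices. A coloring allows us to avoid such edges.

▶ **Theorem 14.** *For every fixed $\chi$, each connected simple $\chi$-colorable graph $G$ of degeneracy at most $a$, where $a\ge16$, satisfies $\mu(G)\le\frac12\mathsf{CMC}(G)(\log\log a+\mathcal O_\chi(1))$.*

**Proof.** Use the objective $\mathsf{cut}$ with the potential for $\theta=0$. The relation between $\theta$ and the objective was used only in (5). Choose one of the $\chi$ color classes uniformly, and remove each of its vertices $v\in Z$ independently with probability $\chi q_v$. This is at most 1 once $D\ge2\chi$.

No edge has two removed endpoints, so (5) holds with $\theta=0$. Moreover, $\mathbb E[I_v]=q_v$, and $\mathbb E[I_zI_{z'}]\le\chi q_zq_{z'}$ for $z\ne z'$. The proofs of Lemmas 10 and 11 therefore apply with $8\chi/D$ in place of $8/D$, and with $M_0$ and $C$ depending on $\chi$. ◀

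## 5 Tightness of the Bounds

The example in [9] puts a complete bipartite graph on the children of each branching vertex of a tree. It has $i\cdot2^{2^i-2}$ such edges for $2^{2^i-1}$ leaves, a ratio that already matches the leading term of Theorem 12. Theorem 14 shows that no example of bounded chromatic number attains (1). We therefore use cliques, and tune their sizes.

We define rooted graphs $G_i$ and integers $N_i,k_i$. Let $G_1$ be a clique on 11 vertices, with $N_1=10$ and $k_1=100$. To obtain $G_{i+1}$, take a *top clique* that consists of a new root and $N_{i+1}$ other vertices. Identify each of these other vertices with the root of its own copy of $G_i$. The parameters are
$$\begin{aligned}\theta=0:&\quad N_{i+1}=k_i-N_i,&k_{i+1}&=N_{i+1}k_i,\\ \theta=1:&\quad N_{i+1}=k_i+z_i-1,&k_{i+1}&=N_{i+1}k_i+\lfloor z_i^2/4\rfloor,\quad\text{where }z_i=\lceil2k_i/i\rceil.\end{aligned}$$
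For $\theta=0$, induction gives $N_i\le\sqrt{k_i}$ and $0.9k_i\le N_{i+1}\le k_i$. For $\theta=1$ we have $k_i\le N_{i+1}\le3k_i$. In both cases $N_i$ is increasing and
$$N_i\le3\sqrt{k_i}\le0.3k_i,\qquad0.9k_i^2\le k_{i+1}\le4k_i^2.\tag{8}$$
In particular, $\log\log k_i=i+\mathcal O(1)$. Let $G_{i,t}$ consist of $t\ge2$ copies of $G_i$ with their roots identified.

▶ **Lemma 15.** *If $\theta=1$, then $\mathsf{CMC}(G_{i,t})\le tk_i$. If $\theta=0$, then $\mathsf{MLD}(G_{i,t})\le tk_i$.*

**Proof.** We first show by induction that $\mathsf{obj}(S)\le k_i$ for every connected set $S$ of $G_i$ that contains the root. This is clear for $G_1$. Consider $G_{i+1}$, write $N=N_{i+1}$, and suppose that $S$ omits $j$ vertices of the top clique. Then $S$ also omits the $j$ copies that hang from them.

For $\theta=0$, each of these $j$ vertices has degree $N+N_i=k_i$. So $\mathsf{ld}(S)\le jk_i+(N-j)k_i=k_{i+1}$. For $\theta=1$,
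$$\mathsf{cut}(S)\le j(N+1-j)+(N-j)k_i=Nk_i+j(z_i-j)\le k_{i+1}.$$
Hence a connected set of $G_{i,t}$ that contains the root has value at most $tk_i$.

The maximum degree of $G_{i,t}$ is at most $tN_i\le0.3tk_i$. Let $S$ be a connected set that avoids the root. Choose a smallest copy of some $G_j$ that contains $S$ and whose root $x$ is not in $S$. Then $S$ meets the top clique of this copy (all of $G_1$, if $j=1$). So $S\cup\{x\}$ is connected, and
$$\mathsf{obj}(S)\le k_j+d_{G_{i,t}}(x)\le k_i+0.3tk_i\le tk_i.$$
Finally, a subtree that consists of one edge has leaf degree at most $0.6tk_i$. ◀

▶ **Lemma 16.** *The ratio $\rho_i=\mu(G_i)/k_i$ satisfies $\rho_i\ge\frac12(i+\theta\ln i)-\mathcal O(1)$.*

**Proof.** With $N=N_{i+1}$ we have $\mu(G_{i+1})=N\mu(G_i)+\binom N2$. For $\theta=0$ this gives
$$\rho_{i+1}=\rho_i+\frac{N-1}{2k_i}\ge\rho_i+\frac12-\frac1{\sqrt{k_i}},$$
and the error terms are summable by (8). For $\theta=1$ it gives
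$$\rho_{i+1}=\frac{\rho_i+\frac12+\frac{z_i-2}{2k_i}}{1+\delta_i},\qquad\text{where }0\le\delta_i\le\frac{z_i^2}{4k_i^2}=\frac1{i^2}+\mathcal O\Big(\frac1{k_i}\Big).$$
In particular $\rho_{i+1}\le\rho_i+\frac12+\frac1i$. So the numerator is at most $i/2+\mathcal O(\log(i+1))$. Using $1/(1+\delta_i)\ge1-\delta_i$, we obtain
$$\rho_{i+1}\ge\rho_i+\frac12+\frac1i-\frac1{2i}-\mathcal O\Big(\frac{\log(i+1)}{i^2}\Big).$$
Summing over $i$ proves the lemma. ◀

We can now prove our main result.

▶ **Theorem 17.** *For all integers $k\ge a\ge16$, equations (1) and (2) hold, with the maxima taken over connected simple graphs of degeneracy at most $a$.*

**Proof.** The upper bounds follow from Theorem 12. For the lower bounds we may assume that $a\ge k_1^2$, since otherwise the $\mathcal O(1)$ term absorbs the other terms.

Let $i$ be the largest index with $k_i^2\le a$. By (8), $i\ge\log\log a-\mathcal O(1)$. Let $t=\lfloor k/k_i\rfloor\ge k_i$. The blocks of $G_{i,t}$ are cliques on at most $N_i+1$ vertices, so its degeneracy is at most $N_i\le a$. By Lemma 15 its optimum is at most $k$. By Lemma 16,
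$$\mu(G_{i,t})=tk_i\rho_i\ge k\Big(1-\frac1{k_i}\Big)\rho_i\ge\frac k2\big(\log\log a+\theta\ln\ln\ln a-\mathcal O(1)\big).\qquad◀$$

The graphs $G_{i,2}$ have minimum degree 10. By Lemmas 2 and 15 they have $n\le28k_i$ vertices, so $\log\log n\le i+\mathcal O(1)$. Since $m\ge\mu$, they show that Part 1 of Corollary 13, with $a=n$, is also tight up to its $\mathcal O(1)$ terms.

## 6 Conclusions and Future Research

We determined, up to $\mathcal O(k)$, how many edges beyond a spanning tree force a connected cut or a leaf degree larger than $k$ in a connected simple graph. The constant hidden in our error term is very large. It would be interesting to find its true size, and to decide whether the $\mathcal O(1)$ terms in (1) and (2) converge when $a=k$ tends to infinity.

Our bounds are tight as guarantees in terms of the number of edges. They do not show that the ratio in Corollary 13 is the best achievable, since an algorithm may compare its output with a stronger upper bound on the optimum.

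The base of the outer logarithm reflects the fact that a clique of degree $d$ has on the order of $d^2$ edges. Forbidding short cycles makes the levels grow faster. We leave open the corresponding extremal functions for graphs of a given girth.
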